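# On the I/O complexity of one-pass compression with bounded delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often a one-pass compressor must access external memory when its model does not fit in internal memory. Fix $\lambda\ge1$ and $0<\epsilon\le1/\lambda$, and let $n$ be large. Suppose a lossless algorithm stores each $n$-ary string $S$ in $(\lambda H_\ell(S)+o(\log n))|S|+o(|S|)$ bits, where $H_\ell$ is $\ell$th-order empirical entropy. It has at most $n^{\ell+1/\lambda-\epsilon}$ bits of internal memory and $3n^{\ell+k}$ external pages of $B$ bits, where $k\ge1$, and its output lags its input by at most $\Delta$ characters. We prove that, if $(\Delta+1)B^{1+\epsilon}\le n^{\ell+1/\lambda-\epsilon}$, then in the worst case it makes
$$\Omega\left(\frac1{1+\log_nB+\min(\Delta,k)}\right)$$
accesses per character. The algorithm may be randomized and may represent its data in any way. We give an algorithm that matches the bound whenever a page can hold an address and internal memory can hold a large enough constant number of pages.

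## 1 Introduction

Two common reasons for compressing in one pass are to avoid traffic to slow memory and to send data soon after they arrive. A large model puts these aims in conflict. If the statistics for most contexts are in slow memory, then the obvious algorithm fetches a page for nearly every character. We can try to do better by placing related contexts on the same page, by holding characters back and treating them together, or by spending extra space on redundant tables. In this paper we determine, over a wide range of parameters, how much these or any other methods can save.

Gagie [5] called the memory used by a one-pass compressor its footprint. He showed that, to store an $n$-ary string $S$ in $O(H_\ell(S))+o(\log n)$ bits per character plus a fixed overhead, a footprint of $O(n^{\ell+\epsilon}\log n)$ bits is enough and one of $o(n^\ell\log n)$ bits is not. Gagie and Manzini [8] then found the exponent for each coefficient $\lambda$ of $H_\ell(S)$: $O(n^{\ell+1/\lambda}\log^2n)$ bits are enough and $O(n^{\ell+1/\lambda-\epsilon})$ are not. Gagie, Karpinski and Nekrich [7] gave a low-memory prefix coder for $\ell=0$. These lower bounds show that the model must be large, but not that it must be consulted often. Later bounds on the product of memory and passes [4, 6] concern algorithms that scan a single tape or disk. We know of no earlier lower bound on the number of random accesses an entropy-bounded compressor must make to its own working memory.

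The closest results of that kind concern data structures. Nodine, Goodrich and Vitter [12] studied how many steps of a walk in a graph one page can serve, assuming pages hold copies of vertices. In the cell-probe model [16], which makes no such assumption, Pătraşcu [14] proved a trade-off between time and space for reachability in subgraphs of the butterfly. A sequence of contexts is a walk in the closely related de Bruijn graph, and his result is the model for our Theorem 4. We also use Pătraşcu and Thorup's idea of naming many probed cells as a set [15], and the idea of cell sampling [9, 13], that a few cells should not resolve too many queries. These results do not apply directly. A compressor answers no queries, it may do badly on a constant fraction of its input, and it is shown the very characters it should predict, so it can use them as addresses.

In Section 2 we define a compressor's *access rate*, its worst-case amortized number of page accesses per character. In Section 3 we prove the bound stated in the abstract and show it is tight (Corollary 1). Thus, the rate can be 0 with a footprint slightly above $n^{\ell+1/\lambda}$, whereas $n^{\ell+1/\lambda-\epsilon}$ bits of internal memory are, under the stated conditions, no better than a few pages, up to a constant factor. With constant delay, no amount of external memory improves the rate beyond order $1/(1+\log_nB)$. With $k$ constant and $B$ polynomial in $n$, a compressor needs $\Omega(1)$ accesses per character even if its delay is about $n^{\ell+1/\lambda-\epsilon}/B^{1+\epsilon}$. Some such limit on the delay is necessary, and we also give upper and lower bounds for longer delays. The general forms of our lower bounds hold for every $n\ge2$, and they imply those of [5] and [8].

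## 2 Empirical entropy, pages and delay

Throughout, $n\ge2$ and $\ell\ge0$, $[n]$ means $\{0,\ldots,n-1\}$, and $\log$ means $\log_2$. If character $a$ occurs $f_a$ times in $S$, then $|S|H_0(S)=\sum_af_a\log(|S|/f_a)$. If $S_\alpha$ lists the characters that follow the occurrences of $\alpha$ in $S$, then
$$|S|H_\ell(S)=\sum_{|\alpha|=\ell}|S_\alpha|H_0(S_\alpha)$$
(see [11]). We use the following standard characterization. An $\ell$th-order model assigns to each $\ell$-tuple a distribution over the next character, and it charges $\log(1/p)$ bits for a character to which it gives probability $p$. Then $|S|H_\ell(S)$ is the least total that any such model charges for the characters of $S$ after the first $\ell$.

Our algorithms have $M$ bits of internal memory and $P\ge1$ external pages of $B\ge1$ bits each, as in the I/O model [1], but nothing is assumed to be indivisible. In step $t$ an algorithm receives the character $s_t$, makes finitely many adaptive *accesses*, prints a possibly empty binary string and updates its internal memory. An access reads one page and may rewrite it. Each action may depend arbitrarily on $t$, $s_t$, the internal memory, the pages read so far in that step, and a random seed shared with the decoder. There is one more step after the input ends. Computation, input and output are free. For every seed, $|S|$ and the complete output must determine $S$.

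An algorithm has *delay* $\Delta$ if, for every seed and every $t$, the number $t$ and the output of the first $t$ steps determine $s_1\cdots s_{t-\Delta}$. Our lower bounds use only the following consequence.

**(D)** For every seed and every $t$, at most $n^\Delta$ strings of length $t$ produce any given output in the first $t$ steps.

An algorithm is a *$(\lambda,\mu)$-compressor* if its expected output on every string $S$ has at most
$$(\lambda H_\ell(S)+\mu)|S|+o(|S|)$$
bits. The last term depends on $S$ only through its length, but it may depend arbitrarily on $n$, $\ell$ and the other parameters. The algorithm's *access rate* is
$$\limsup_{t\to\infty}\ \max_{|S|=t}\ \frac{\mathbb E[\text{number of accesses on }S]}{t}.$$

For example, Gagie's algorithm [5] keeps a short move-to-front list for each $\ell$-tuple. If a list fits in a page and the lists are kept in external memory, then it has delay 0 and access rate 1.

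## 3 Upper and lower bounds on access rates

Our upper bounds use Elias' interval coding [3]. The *gap* of an occurrence of a symbol is the distance back to its previous occurrence. For an alphabet of size $m\ge2$ and $\lambda\ge1$, the coder remembers the last $\lceil m^{1/\lambda}\rceil$ symbols. If the next symbol is among them, then the coder prints 1 and the gap in the delta code [2]. Otherwise it prints 0 and the symbol in $\lceil\log m\rceil$ bits.

In either case, an occurrence with gap $x$ costs at most $\lambda\log x+2\log(\log m+1)+2$ bits. A first occurrence costs at most $\log m+2$. If a symbol occurs $f$ times in a string $W$ then, by concavity, the logarithms of its gaps sum to at most $f\log(|W|/f)$. The coder therefore stores $W$ in at most
$$\bigl(\lambda H_0(W)+2\log(\log m+1)+2\bigr)|W|+m\log m\tag{1}$$
bits.

For $\lambda=1$ we keep a circular buffer of the last $m$ symbols (initially blank), a pointer to its head and, for each symbol, the place it was last written. A symbol is in the buffer exactly when it is still at that place. This takes $2m+1$ words of $\lceil\log(m+1)\rceil$ bits, which is at most $m^4$ bits, and coding a symbol touches $O(1)$ words.

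The first algorithm stores the statistics for several consecutive symbols together, as the PAQ compressors do to reduce cache misses [10]. For $p\ge1$, let
$$\mu_p=\frac{2\log(p\log n+1)+2}{p}\ \le\ \mu_1=2\log(\log n+1)+2 .$$

**Theorem 1.** *Let $k\ge1$ and $\Delta\ge0$ be integers, $P=3n^{\ell+k}$, $B\ge\log P$ and $p=\min(\Delta+1,k)$. There is a deterministic $(1,\mu_p)$-compressor with delay $\Delta$, $M=O(B)$ and access rate $O\bigl(1/(1+\log_nB+\min(\Delta,k))\bigr)$.*

*Proof.* We print the first $\ell$ characters in binary and cut the rest into blocks of $p$ characters, which we treat as symbols from an alphabet of size $m=n^p$. An incomplete last block is printed in binary. We group the blocks into frames of $f=\max(1,\lfloor(\log_mB)/5\rfloor)$ blocks.

There is an interval coder with $\lambda=1$ for each pair $(\alpha,\beta)$, where $\alpha$ is an $\ell$-tuple and $\beta$ is a sequence of fewer than $f$ blocks. It codes the blocks whose frames are preceded by $\alpha$ and that are preceded within their frames by $\beta$. Each codeword is printed as soon as its block is complete, so the delay is $p-1\le\Delta$.

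All the blocks given to one coder are preceded by the same $\ell$ characters. Hence the best $\ell$th-order model for $S$ charges for them according to a single distribution over blocks. If they form the string $W$, then it charges at least $|W|H_0(W)$ for them. Summing (1) over the coders, we print at most $(H_\ell(S)+\mu_p)|S|$ bits, plus a term independent of $S$.

If $B\ge m^5$, then the coders for one $\alpha$ occupy at most $m^f\cdot m^4\le B$ bits. We keep them on one page, which we read when a frame starts and write when it ends. If $B<m^5$, then $f=1$ and we give each word its own page, using $(2m+1)n^\ell\le P$ pages. In both cases we make $O(1)$ accesses per frame, and a frame has $fp=\Omega(p+\log_nB)$ characters. Internal memory holds $O(1)$ pages, blocks and $\ell$-tuples and the current frame, which is $O(B)$ bits. □

The additive term in this proof can exceed the $O(n^{\ell+1}\log n)$ allowed in [5]. To meet that limit, we can use $p=f=1$ until the number of characters read exceeds the larger term, and then restart. The redundancy is then at most $\mu_1+1$ bits per character and the access rate is unchanged.

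When the delay is very long, it is cheaper to scan the whole model.

**Theorem 2.** *For $\lambda\ge1$ and $\Delta\ge1$, there is a deterministic $(\lambda,\mu_1)$-compressor with delay $\Delta$, $M=O((\Delta+\ell)\log n+B)$, $P=O(\lceil n^{\ell+1/\lambda}(\log n)/B\rceil)$ and access rate $O(P/\Delta)$.*

*Proof.* We code each $S_\alpha$ with its own interval coder, so the bound on the output follows from (1). External memory holds, for each $\alpha$ in turn, the last $\lceil n^{1/\lambda}\rceil$ characters of $S_\alpha$, newest first. We collect $\Delta$ characters in internal memory and then scan external memory. While passing the list for $\alpha$, we find the gaps of the collected characters with context $\alpha$, and we shift those characters into the list using a queue of length at most $\Delta$. After the scan we print the $\Delta$ codewords in input order. □

Our lower bounds use a text assembled from the entries of a random table. We show that an algorithm that compresses the text with few accesses lets us describe the table with impossibly few bits. The following assumptions are in force until Corollary 1.

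**(A)** The numbers $\lambda\ge1$ and $0<\epsilon\le1$ are fixed. The numbers $\kappa,\mu\ge0$ satisfy
$$\lambda\kappa+\frac{\mu}{\log n}\le1-\epsilon,$$
and $N=n^{\ell+\kappa}$. The algorithm $\mathcal A$ is a $(\lambda,\mu)$-compressor with property (D).

All constants, including those in asymptotic notation, depend only on $\lambda$ and $\epsilon$. Fix $\eta>0$ such that $1/\eta$ is an integer,
$$\eta\le\epsilon/30\quad\text{and}\quad\lambda\eta\bigl(9+7\log(1/\eta)\bigr)\le\epsilon/4 .$$
Fix $C\ge2$ such that, for all $x\ge C$,
$$2^{x/2}\ge3x/\eta^5\quad\text{and}\quad1+\log(2+2x)\le\eta x .\tag{2}$$

The table depends on two integers, $h\ge C$ and $d\ge1$. Each entry has $j=h/\eta$ characters, or $b=j\log n$ bits. We call $(h,d)$ *admissible* if
$$dj\le\eta^3\min(n^h,N).$$
Let $\ell'=\max(0,\ell-h)$. For an admissible pair we have $n^{\ell'}dj\le\eta^3N$, so we can choose a positive multiple $L$ of $n^{\ell'}$ with
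$$\eta^3N/2\le Ldj\le\eta^3N .\tag{3}$$
Let $q=L/(\eta n^{\ell'})$. The *rows* of the table are the elements of $V=[q]\times[n]^{\ell'}$, so $|V|=L/\eta$. The table is a uniformly random function $F:V\times[d]\to[n]^j$.

A *plan* $\rho$ consists of a string $x_0\in[n]^{\ell'}$, columns $a_1,\ldots,a_L\in[d]$ and spare strings $z_1,\ldots,z_L\in[n]^j$. Together with $F$, it determines an *epoch* $X=x_0x_1\cdots x_L$ as follows. For $i=1,\ldots,L$, let
$$v_i=(i\bmod q,\ \text{the last $\ell'$ characters of }x_0\cdots x_{i-1}).$$
If $v_i\notin\{v_1,\ldots,v_{i-1}\}$, then $x_i=F(v_i,a_i)$, and we say the *frame* $x_i$ is *new* and *uses* the entry $(v_i,a_i)$. Otherwise $x_i=z_i$ and the frame is *old*. Since $\ell'\le L\le\eta Lj$, an epoch has between $Lj$ and $(1+\eta)Lj$ characters. Unless we say otherwise, plans are uniformly random and independent of everything else.

**Lemma 1.** *(a) The expected number of old frames in an epoch is at most $\eta L$. (b) Fix $F$ and give the entries non-negative weights. The expected weight of the entries used in an epoch is at most $1/d$ times the total weight.*

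*Proof.* A new frame uses an entry not examined earlier in the epoch so, over the choice of $F$ and $\rho$, the string $X$ is uniformly distributed. In a uniform string, the substrings of length $\ell'$ at two different positions are equal with probability $n^{-\ell'}$. This holds even if they overlap, since each character of the later one must match an earlier character. There are at most $L^2/q$ pairs $i<i'$ with $i\equiv i'\pmod q$. We therefore expect at most $L^2/(qn^{\ell'})=\eta L$ old frames.

For (b), the column $a_i$ is uniform given $v_1,\ldots,v_i$. A new frame thus contributes, in expectation, $1/d$ times the weight of its row, and the new frames have distinct rows. □

**Lemma 2.** *If $S$ is the concatenation of any positive number of epochs, with the same random table and independent plans, then $\lambda\,\mathbb E[H_\ell(S)]+\mu\le(1-3\epsilon/4)\log n$.*

*Proof.* For an entry $e=((t,u),a)$, let $W_e$ be $u$ followed by $F(e)$. A *slot* is a pair $(e,p)$ with $h<p\le j$. Its *character* is the $p$th character of $F(e)$. Its *context* is the $\ell$-tuple before that character in $W_e$, which exists because $\ell'+h\ge\ell$. A slot is *crowded* if more than $n^\kappa$ slots, including itself, have its context.

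Fix $p$ and choose $e$ uniformly, so that $W_e$ is uniform. Each other slot of $e$ has the same context as $(e,p)$ with probability $n^{-\ell}$. Now condition on $e$ and $F(e)$, which fixes that context and leaves the other entries uniform. For each $p'$, the expected number of slots $(e',p')$ with $e'\ne e$ and that context is at most $|V|dn^{-\ell}$, because $W_{e'}$ is uniform when both $e'$ and its value are. By (3), the expected number of other slots with the same context is at most
$$(|V|d+1)jn^{-\ell}\le2\eta^2n^\kappa .$$
A crowded slot shares its context with at least $\lfloor n^\kappa\rfloor\ge n^\kappa/2$ others. By Markov's inequality, we expect at most $4\eta^2|V|dj=4\eta Ldj$ crowded slots.

Call a position in $S$ *good* if it lies in a new frame and comes from an uncrowded slot. Every other position lies in some $x_0$, in an old frame, among the first $h$ positions of a frame, or at a crowded slot. By Lemma 1, their expected number per epoch is at most $(\eta+\eta+\eta+4\eta)Lj$.

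Consider the following $\ell$th-order model. After the context of an uncrowded slot, with probability $1-\eta$ it emits the character of a random slot with that context, and otherwise a uniform character. After any other context it emits a uniform character. It charges at most $\kappa\log n+2\eta$ bits at a good position and at most $\log(n/\eta)$ at any position. Thus
$$\mathbb E[H_\ell(S)]\le\kappa\log n+2\eta+7\eta\log(n/\eta)\le\Bigl(\kappa+\frac{\epsilon}{4\lambda}\Bigr)\log n ,$$
and the claim follows from (A). □

Suppose $\mathcal A$'s access rate is less than $r$. Run $\mathcal A$ on sufficiently many epochs and select one uniformly at random. Let $\rho$ be its plan, $X$ its text, $Y$ the output printed during it and $T$ the number of accesses made during it. By Lemma 2, and since $(1-3\epsilon/4)(1+\eta)<1-\epsilon/2$,
$$\mathbb E|Y|\le(1-\epsilon/2)Lb\quad\text{and}\quad\mathbb E\,T\le2rLj .\tag{4}$$
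Let $\omega$ consist of $\mathcal A$'s seed and the index of the selected epoch. Let $\Gamma$ consist of $F$, $\omega$ and the input before that epoch. Then $\omega$ is independent of $F$, the plan $\rho$ is independent of $\Gamma$, and $\Gamma$ determines both memories at the start of the epoch.

We will describe $F$ to an observer who knows $\mathcal A$, this experiment and $\omega$. A description is a sequence of choices. Each is coded with respect to a distribution the observer knows at that point, and a choice of probability $p$ costs $\log(1/p)$ bits. These costs satisfy Kraft's inequality, so any description of $F$ has expected cost at least $|V|db$. If a partial description identifies a set $D$ of entries and their values, then we can complete it for $b$ bits per remaining entry. Therefore
$$\mathbb E[\text{cost of the partial description}]\ge b\,\mathbb E|D| .\tag{5}$$

The next lemma replaces the step in [5] that recovers a string from a transducer's output and two of its states.

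**Lemma 3.** *Suppose the observer knows the internal memory after a given step, and the contents of a set $U$ of pages at that time. Suppose that, from there, a string $x$ of known length makes $\mathcal A$ print $y$ and access only pages in $U$. Then we can describe $x$ for at most $|y|+\Delta\log n+\log(2+|x|\log n)$ bits.*

*Proof.* The observer can simulate $\mathcal A$ on each string of length $|x|$, discarding those that cause an access outside $U$. All these strings continue the same input so, by (D), at most $n^\Delta$ of them produce $y$. We first give $\min(|y|,\lceil|x|\log n\rceil)$, for which there are fewer than $2+|x|\log n$ possibilities. If $|y|\ge\lceil|x|\log n\rceil$, then we give $x$ itself. Otherwise we give $y$ and the rank of $x$ among the remaining strings that produce $y$. □

Our first lower bound does not depend on the number of pages. To compress a frame without an access, $\mathcal A$ must be ready for a typical entry in the current row, and a row has at least as many bits as a page.

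**Theorem 3.** *There is a constant $c>0$ such that, under (A), if $M,B\le cN\log n$ and $\Delta+1\le cN$, then $\mathcal A$'s access rate is at least*
$$\frac{c}{1+\log_nB+\Delta}.$$

*Proof.* Let $h=\lceil C(1+\log_nB+\Delta)\rceil$ and $d=\lceil\max(1/\eta,B/b)\rceil$, so that $dj\le h/\eta^2+B/\log n$. By (2),
$$\eta^3n^h\ge\eta^3B\,2^{h/2}\ge3hB/\eta^2\ge dj .$$
Also $dj=O(1+\Delta+B/\log n)\le\eta^3N$ when $c$ is small. Thus $(h,d)$ is admissible. It suffices to show the access rate is at least $\eta/(2j)$. Assume it is less, so that $\mathbb E\,T\le\eta L$ by (4).

We give the observer the internal memory at the start of the epoch, the text $X$, and the page contents read at each of the $T$ accesses. The observer replays the epoch and learns the rows $v_i$ and the internal memory at the start of each frame.

For a new frame $x_i$ and $a\in[d]$, call $(v_i,a)$ *quiet* if $\mathcal A$ would make no access while reading $F(v_i,a)$ in place of $x_i$. For each such $i$ and $a$, we spend one bit saying whether $(v_i,a)$ is quiet. If it is, we describe $F(v_i,a)$ using Lemma 3 with $U=\emptyset$. Let $D$ be the set of quiet entries.

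The column $a_i$ is uniform given $\Gamma$ and everything in the epoch before frame $i$. Hence $\mathbb E|D|$ is $d$ times the expected number of new frames during which there is no access, and
$$\mathbb E|D|\ge d(L-\eta L-\mathbb E\,T)\ge(1-2\eta)dL .$$
For the same reason, the outputs for the quiet entries have expected total length at most $d\,\mathbb E|Y|$. The expected cost is therefore at most
$$M+2Lb+\eta LB+dL\bigl(1+\Delta\log n+\log(2+b)\bigr)+(1-\epsilon/2)dLb .$$

By (3), $M\le\eta dLb$ when $c$ is small. We also have $1\le\eta d$, $B\le db$, $\Delta\log n\le\eta b$ and, by (2), $1+\log(2+b)\le\eta b$. So the expected cost is at most $(1-\epsilon/2+6\eta)dLb$. Now (5) gives $\epsilon\le16\eta$, a contradiction. □

With a long delay, $\mathcal A$ can see many frames before choosing which pages to read, and this argument fails. However, if it reads few pages out of not too many, then its choice says little about the plan. Many quite different epochs must then be served by the same pages, and we can describe them all while paying for those pages once.

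**Lemma 4.** *There is a constant $0<c_0\le1$ for which the following holds under (A). Suppose $M\le c_0N\log n$. Let $g\ge2$, and let $d\ge g/\eta^2$ be an integer with $d(1+\log_nd+\Delta)\le c_0N$. If $r>0$ satisfies*
$$r\,(1+\log_nd)\log\Bigl(2+\frac{Pd}{rN}\Bigr)\le c_0\log g\qquad\text{and}\qquad r\le\frac{c_0\,d\log n}{gB},\tag{6}$$
*then $\mathcal A$'s access rate is at least $r$.*

*Proof.* We take $c_0$ small enough for each estimate below. Let $h=\lceil C(1+\log_nd)\rceil$. Then $\eta^3n^h\ge\eta^3d\,2^{h/2}\ge dj$ by (2), and $dj=O(d(1+\log_nd))\le\eta^3N$, so $(h,d)$ is admissible. Notice that $\log g\le\log d\le\eta b$. Let
$$m=\lfloor\eta^2d/g\rfloor\quad\text{and}\quad G=\lfloor\eta d/m\rfloor ,$$
so that $m\ge\eta^2d/(2g)$ and $\eta d/2\le Gm\le\eta d$. Assume the access rate is less than $r$, so that (4) holds.

Let $U$ be the set of pages accessed during the selected epoch; it is a function of $\Gamma$ and $\rho$. Write $\mathbf H$ for Shannon entropy and let $x=\mathbb E|U|\le2rLj$. A bit with mean $p$ has entropy at most $p\log(e/p)$. By subadditivity and concavity,
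$$\mathbf H(U)\le x\log(eP/x)\le x\log\bigl(e(1+P/x)\bigr),$$
with the value 0 when $x=0$. The last expression increases with $x$. Substituting $2rLj$ for $x$ and using (3) and the first part of (6), we get
$$\mathbf H(U)=O\Bigl(rL(1+\log_nd)\log\Bigl(2+\frac{Pd}{rN}\Bigr)\Bigr)\le\eta L\log g .\tag{7}$$
The second part of (6) gives
$$B\,\mathbb E|U|\le2c_0Lbd/g\le\eta mLb .\tag{8}$$

Given $\Gamma$, we draw $G$ independent *groups* of $m$ plans. To draw a group, we draw a set from the conditional distribution of $U$, and then $m$ independent plans uniformly from those that cause exactly that set of pages to be accessed. Each plan on its own is uniform given $\Gamma$ and the earlier groups. We regard the $Gm$ resulting epochs as alternative continuations of the input, all starting from the same memory contents. Let $D$ be the set of entries they use.

To bound $\mathbb E|D|$, take the epochs in order, group by group, and consider one of them. In expectation it has at most $\eta L$ old frames, by Lemma 1(a). Earlier groups use at most $GmL$ entries. By Lemma 1(b), in expectation it uses at most $GmL/d\le\eta L$ of those.

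Let $R$ be the set of entries used by earlier epochs in its own group, so $|R|\le mL$. Call a row *heavy* if more than $\eta d/g$ of its entries are in $R$. There are at most $mLg/(\eta d)\le\eta L$ heavy rows, so at most $\eta L$ new frames have heavy rows.

Let $Z$ be the number of indices $i$ such that $v_i$ is not heavy and $(v_i,a_i)\in R$. Suppose for a moment that $\Gamma$ and $R$ are fixed and the plan is uniform. Each index is then counted with probability at most $\eta/g$, whatever happened before it, so
$$\mathbb E[g^Z]\le(1+\eta)^L\le2^{2\eta L}.$$
In fact, given $\Gamma$, the group's set of pages and its earlier plans, the plan is uniform on a fraction $\pi$ of all plans, where $\pi$ is the probability of that set of pages given $\Gamma$. The conditional expectation of $g^Z$ is therefore at most $2^{2\eta L}/\pi$. We have $\mathbb E\log(1/\pi)=\mathbf H(U\mid\Gamma)\le\mathbf H(U)$, so Jensen's inequality and (7) give
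$$\mathbb E\,Z\le\frac{2\eta L+\mathbf H(U)}{\log g}\le3\eta L .$$

Every frame not yet counted uses an entry that no earlier frame or epoch has used. Hence
$$\mathbb E|D|\ge(1-6\eta)GmL .\tag{9}$$

We now describe the entries in $D$. We give the initial internal memory once. For each group we give its set of pages, coded with respect to the unconditional distribution of $U$, and the initial contents of those pages. For each epoch we give its text, using Lemma 3, and its columns $a_1,\ldots,a_L$. The text and the columns determine which entries the epoch uses and their values. The expected cost is at most
$$M+G\bigl(\mathbf H(U)+B\,\mathbb E|U|\bigr)+Gm\bigl(\mathbb E|Y|+\Delta\log n+\log(2+2Lb)+L\log d\bigr).$$

Apart from $Gm\,\mathbb E|Y|$, there are six terms, and each is at most $\eta GmLb$. For $M$, this is because $GmLb\ge\eta^4N(\log n)/4$ by (3). For the next two terms it follows from (7) and (8). For the last three it follows from $\Delta\le c_0N/d\le\eta Lj$, from (2), and from $\log d\le\eta b$. By (4), the expected cost is at most $(1-\epsilon/2+6\eta)GmLb$. With (5) and (9), this gives $\epsilon\le24\eta$, a contradiction. □

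**Theorem 4.** *There is a constant $c>0$ such that, under (A), if $M\le cN\log n$ and $(\Delta+1)B(nB)^\epsilon\le cN$, then $\mathcal A$'s access rate is at least*
$$\frac{c}{1+\log_nB+\log_n(1+P/N)}.$$

*Proof.* Let $J$ be the denominator. We apply Lemma 4 with $g=2(nB)^{\epsilon/2}$, $d=\lceil gB/\eta^2\rceil$ and $r=c/J$. Since
$$1+\log_nd=O\bigl(\log_n(nB)\bigr)=O\bigl((nB)^{\epsilon/2}\bigr),$$
we have $d(1+\log_nd+\Delta)=O((\Delta+1)B(nB)^\epsilon)\le c_0N$ when $c$ is small. The second part of (6) holds when $c\le c_0$, because $d\ge gB$.

For the first part, $\log(2+Pd/(rN))=O(J\log n+\log(1/c))$, so the left side is $O(c\log(2/c)\log(nB))$. Since $\log g\ge(\epsilon/2)\log(nB)$, this is at most $c_0\log g$ when $c$ is small. □

**Theorem 5.** *There is a constant $c>0$ such that, under (A), if $M\le cN\log n$ and $\log(2N)\le\Delta\le cN$, then $\mathcal A$'s access rate is at least*
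$$c\,\min\left(\frac{N\log n}{B\Delta},\ \frac1{\log^2(2NP)}\right).$$

*Proof.* We apply Lemma 4 with $g=2$, $d=\lfloor c_0N/(2\Delta)\rfloor$ and $r$ equal to the claimed bound. When $c$ is small, $d\ge2/\eta^2$ and $d\ge c_0N/(4\Delta)$, and the second part of (6) follows. Since $d\le N$, we have $1+\log_nd\le\log(2N)\le\Delta$, so $d(1+\log_nd+\Delta)\le c_0N$. The left side of the first part of (6) increases with $r$. At $r=c/\log^2(2NP)$ it is $O(c\log(2/c))$, which is at most $c_0$ when $c$ is small. □

Theorem 5 contains the earlier bounds on footprints. A lossless algorithm that makes no accesses has at most $2^M$ inputs of each length with the same output so far. If $N$ is large and $M\le(c/2)N\log n$, then it satisfies (D) with $\Delta=\lfloor cN\rfloor$, and its access rate of 0 contradicts the theorem. Taking $\kappa=0$ gives the bound $\Omega(n^\ell\log n)$ of [5], and taking $\kappa$ close to $1/\lambda$ gives that of [8].

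Theorem 5 also shows that scanning is nearly optimal for long delays. Suppose $\epsilon\le1/2$, $\mu_1\le\mu\le\epsilon\log n$ and $\kappa=(1-2\epsilon)/\lambda$. When the hypotheses of Theorem 5 hold, the memories are large enough for Theorem 2, and the first term in the minimum is the smaller, the two bounds differ by a factor of $O(n^{2\epsilon/\lambda})$. For shorter delays, Theorems 1, 3 and 4 agree to within a constant factor.

**Corollary 1.** *Fix $\lambda\ge1$ and $0<\epsilon\le1/\lambda$, and let $n$ be sufficiently large in terms of them. Let $\ell,\Delta\ge0$ and $k\ge1$ be integers, let $P=3n^{\ell+k}$, and suppose*
$$0\le\mu\le\frac\epsilon4\log n,\qquad M\le n^{\ell+1/\lambda-\epsilon},\qquad(\Delta+1)B^{1+\epsilon}\le n^{\ell+1/\lambda-\epsilon}.$$
*Then every $(\lambda,\mu)$-compressor with delay $\Delta$ has access rate*
$$\Omega\left(\frac1{1+\log_nB+\min(\Delta,k)}\right).$$
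*If also $\mu\ge2\log(\log n+1)+2$, $B\ge\log P$ and $M$ is at least a sufficiently large constant times $B$, then a deterministic compressor attains this rate to within a constant factor.*

*Proof.* Assumption (A) holds with $\kappa=1/\lambda-\epsilon/2$ and with $\epsilon/4$ in place of $\epsilon$. Both $M$ and $(\Delta+1)B(nB)^{\epsilon/4}$ are then at most $n^{-\epsilon/4}N$, so Theorems 3 and 4 apply when $n$ is large. Since $\log_n(1+P/N)\le k+2$, the larger of their bounds gives the first claim. The second follows from Theorem 1. □
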